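# Reusing a Subspace Costs Exponentially Many Samples: A Generalization Dichotomy for Randomized Subspace Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient training methods restrict updates to a block or a low-rank subspace, and usually keep that subspace for many steps. Generalization guarantees for randomized subspace descent (RSD) assume instead a fresh draw at every step. We show that this difference changes the sample complexity exponentially.

Consider smooth convex losses of a matrix parameter, a fixed step size no larger than the inverse smoothness constant, and any isotropic law of equal-rank projectors with small coverage $\alpha$. With fresh subspaces, $O(\varepsilon^{-2})$ samples give excess risk $\varepsilon$. If each subspace is used for a fixed number $K\ge2$ of steps, the sample complexity becomes $\exp(\varepsilon^{-\Theta(1)}/\alpha)$, although the optimization horizon remains linear in $1/\alpha$. The lower bound holds for realizable problems and for all iterates simultaneously, so no stopping rule avoids it.

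We also classify stationary ergodic isotropic schedules on finitely many equal-rank subspaces. Their sample complexity is polynomial in $1/\varepsilon$ if and only if each projector has conditional mean $\alpha I$ given the past. For block descent, independent sampling is the only such schedule.

## 1 Introduction

Restricting each update to a block or a low-rank subspace reduces the memory needed for training. Methods such as LISA [16], BAdam [14], GaLore [23] and its randomized variant [8] keep the selected subspace for many consecutive steps.

The statistical theory concerns a different schedule. Liang et al. [11] study RSD with a fresh projector of mean $\alpha I$ at every step. For smooth convex losses and $N$ samples they prove excess risk $O(\alpha^{-1/4}N^{-1/2})$, and conclude that low coverage harms generalization less than optimization. The coordinate-level analyses [20, 21] also require fresh draws. This leaves a question about the schedules that motivate the theory:

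*How many samples does low coverage cost when the subspace is not redrawn at every step?*

One might expect a small cost. The losses are convex, every step decreases the empirical risk, and the schedule never sees the data. We prove that using each subspace twice already makes the cost exponential in $1/\alpha$.

**Table 1:** Samples needed for excess risk $\varepsilon$ at a fixed step size with early stopping. Our lower bounds hold under every stopping rule.

| Schedule | Sample complexity |
|---|---|
| Fresh subspaces [11] | $O(\alpha^{-1/2}\varepsilon^{-2})$ |
| Fresh coordinates [21] | $O(\varepsilon^{-2})$ |
| Conditionally isotropic (Theorem 4.3) | $O(\varepsilon^{-2})$ |
| Held for $K\ge2$ steps, small $\alpha$ (Corollary 4.8) | between $e^{c\varepsilon^{-1/3}/\alpha}$ and $e^{C\varepsilon^{-4K-2}/\alpha}$ |
| Finite, stationary ergodic, not conditionally isotropic (Theorem 4.10) | at least $e^{c\varepsilon^{-1/6}}$ |

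The lower bound faces three difficulties. *(i)* Instability need not cause overfitting, and a stopping rule can act before or after it. *(ii)* A general law has overlapping projectors, possibly a continuum of them, so a hard loss cannot be designed along one trajectory. *(iii)* Individual steps shrink with $\alpha$, while the sharp result requires an excess risk that does not.

A reduction from persistent instability to overfitting handles (i). For (ii), we use the trace of a parameter matrix as a clock and let the algorithm record its own projectors. For (iii), we amplify a perturbation over geometrically increasing time scales. This gives two main results.

- **Reuse makes the cost of coverage exponential.** For every isotropic equal-rank law with small $\alpha$, and every fixed small $\varepsilon$, the logarithm of the sample complexity is $\Theta(1/\alpha)$. This includes layer sampling and Haar-random low-rank projection.
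- **Conditional isotropy is necessary and sufficient for polynomial sample complexity.** Among finite stationary ergodic isotropic schedules, any dependence of the mean projector on the past changes the rate from $O(N^{-1/2})$ to at best polylogarithmic.

## 2 Related work

**Subspace and Block Schedules.** Convergence rates are known for randomized coordinates [15], random subspaces [9], cyclic blocks [3] and Markov block selection [19]. Liu et al. [12] point out that repeated updates of one block bias the gradient estimate, and they control this bias in a convergence analysis. These works study optimization. We study the effect of the schedule on population risk.

**Stability-based Generalization Analysis.** Stability bounds for gradient methods [4, 7, 10] were extended to fresh coordinates by Wang et al. [20] and Wu et al. [21], and to fresh subspaces by Liang et al. [11]. Theorem 4.3 carries the argument of [21] over to conditionally isotropic projectors. It serves as the baseline for our lower bounds.

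**Lower Bounds in Stochastic Convex Optimization.** Empirical risk minimizers can overfit convex problems [18, 6, 5], and so can gradient descent without a smoothness bound [1, 17, 13]. For smooth losses, the lower bounds for gradient descent in [22] are polynomial. Attia and Koren [2] showed that curvature varying along the trajectory makes Nesterov's method exponentially unstable.

We borrow that use of varying curvature, Feldman's nearly orthogonal code [6], and the device of writing the sample into the iterate and decoding it there [17, 13]. The new ingredients are amplification mechanisms driven by the subspace schedule, and their sharp dependence on coverage.

## 3 Preliminaries

### 3.1 Problem formulation

The parameter is a matrix $x\in\mathbb R^{d\times D}$ with the Frobenius norm. For an i.i.d. sample $\mathcal S=(\xi_1,\dots,\xi_N)$, write
$$F(x)=\mathbb E f(x;\xi),\qquad F_{\mathcal S}(x)=\frac1N\sum_{i=1}^N f(x;\xi_i).$$
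Let $x^\star$ minimize $F$ and put $F^\star=F(x^\star)$. A problem is *realizable* if $F^\star=0$.

### 3.2 Algorithm

A *schedule* is a random sequence $(\Pi_t)_{t\ge0}$ of orthogonal projectors on $\mathbb R^d$, independent of the data. From a deterministic $x^0$, RSD iterates
$$x^{t+1}=x^t-\eta\,\Pi_t\nabla F_{\mathcal S}(x^t).\tag{1}$$
Up to transposition, this is the matrix form in [11, Appendix E.2]. Block descent with $m$ blocks of width $D$ has $d=m$ and $\Pi_t=e_{i_t}e_{i_t}^\top$. Random low-rank gradient projection takes $\Pi_t$ Haar distributed.

**Definition 3.1 (Schedules).** A schedule is *$K$-held* if $\Pi_t=P_{\lfloor t/K\rfloor}$ for i.i.d. projectors $P_0,P_1,\dots$. The $K$ steps that use $P_h$ form *hold* $h$. Fresh sampling is the case $K=1$. A schedule is *conditionally isotropic* if
$$\mathbb E[\Pi_t\mid\Pi_0,\dots,\Pi_{t-1}]=\alpha I\quad\text{almost surely, for every }t.$$

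### 3.3 Stability and generalization

Let $x^{(i),t}$ be the iterate obtained with the same schedule after $\xi_i$ is replaced by an independent copy $\xi_i'$. Set
$$\Delta_t^2=\frac1N\sum_{i=1}^N\mathbb E\|x^t-x^{(i),t}\|^2,\qquad F_t=\mathbb EF_{\mathcal S}(x^t).$$

**Lemma 3.2 (Stability and generalization; cf. [10]).** *For nonnegative $1$-smooth losses, $\mathbb EF(x^t)-F_t\le\sqrt{2F_t}\,\Delta_t+\Delta_t^2/2$.*

*Proof.* The left side is the average over $i$ of $\mathbb E[f(x^{(i),t};\xi_i)-f(x^t;\xi_i)]$. Apply smoothness, the bound $\|\nabla f\|^2\le2f$, and Cauchy–Schwarz. □

## 4 Theoretical results

### 4.1 Basic assumptions

The following assumptions hold throughout, and the step size $\eta\in(0,1]$ is fixed.

**Assumption 4.1 (Normalized problem).** Each $f(\cdot;\xi)$ is nonnegative, convex and $1$-smooth. Moreover, $\|x^0-x^\star\|\le1$ and $F^\star\le1$.

**Assumption 4.2 (Joint isotropy).** Each $\Pi_t$ has rank $\alpha d\ge1$ and satisfies $\mathbb E\Pi_t=\alpha I$.

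The *sample complexity* $\mathfrak N(\varepsilon)$ of a schedule is the least $N$ for which some horizon $T$ gives $\mathbb EF(x^T)-F^\star\le\varepsilon$ on all normalized problems, with $D$ arbitrary.

### 4.2 Conditionally isotropic schedules

**Theorem 4.3 (No statistical cost of coverage).** *For a conditionally isotropic schedule and $\tau=\eta\alpha T\ge1$,*
$$\mathbb EF(x^T)-F^\star\le\frac2\tau+\Big(F^\star+\frac2\tau\Big)\Big(\frac{12\tau}N+\frac{32\tau^2}{N^2}\Big).$$

*Remark 4.4 (Rates).* Taking $\tau\asymp\sqrt N$ gives $O(N^{-1/2})$. If $F^\star=O(1/N)$, taking $\tau\asymp N$ gives $O(1/N)$. Thus the factors $\alpha^{-1/4}$ and $\alpha^{-1/2}$ in [11] can be removed. The proof is in Appendix A.1.

### 4.3 Held subspaces

In this subsection, the positive constants $c,C,\alpha_0,\varepsilon_0$ depend only on $\eta$ and $K$. They do not depend on $d$ or on the projector law.

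**Theorem 4.5 (Reuse causes overfitting).** *Consider any $K$-held schedule with $K\ge2$ and $\alpha\le\alpha_0$. For every $N\ge1$ there is a realizable normalized problem such that, with probability at least $1/2$,*
$$\inf_{t\ge0}F(x^t)\ \ge\ c\,\min\Big\{1,\frac1{(\alpha\log 2N)^3}\Big\}.\tag{2}$$
*On the same event, the right side also bounds $F(x^t)-F_{\mathcal S}(x^t)$ from below for all $t\ge C(\alpha^{-1}+\log2N)$. The problem has $D\le CdN(\alpha^{-1}+\log2N)^4$.*

*Remark 4.6 (Why the second step matters).* The first step of a hold writes the projector into the parameters. At the resulting point, the curvature of the loss can turn an existing perturbation into a force lying in that same subspace. A fresh projector would retain a fraction $\alpha$ of this force's energy on average. The held projector retains all of it. Perturbations can therefore grow by a constant factor per hold, while optimization needs about $1/\alpha$ holds. The proof is in Appendix C.1.

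**Theorem 4.7 (Upper bound for held subspaces).** *For any $K$-held schedule and $\varepsilon\in(0,1]$, there is a horizon $T\le C\varepsilon^{-4K-2}/\alpha$ at which $F_T-F^\star\le\varepsilon/2$ for every problem and every $N$. If $N\ge2^{T+5}/\varepsilon$, the expected excess risk at this horizon is at most $\varepsilon$.*

Appendix A.2 gives the proof. The two theorems together yield the following.

**Corollary 4.8 (Sharp dependence on coverage).** *For every $K$-held schedule with $K\ge2$ and $\alpha\le\alpha_0$, and every $\varepsilon\le\varepsilon_0$,*
$$\frac{c\,\varepsilon^{-1/3}}\alpha\ \le\ \log\mathfrak N(\varepsilon)\ \le\ \frac{C\,\varepsilon^{-4K-2}}\alpha .$$

*Remark 4.9 (Optimization versus generalization).* At fixed accuracy, optimization takes $O(1/\alpha)$ steps, but learning takes $e^{\Theta(1/\alpha)}$ samples. This reverses the comparison that [11] establishes for fresh draws. For $N\le e^{1/\alpha}$, the problem in Theorem 4.5 has constant excess risk at every held iterate. On the same problem, fresh draws from the same law achieve $O(1/N)$.

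### 4.4 General schedules

**Theorem 4.10 (Dichotomy).** *Let the schedule be stationary and ergodic and take finitely many values.*

*(i) If it is conditionally isotropic, then $\mathfrak N(\varepsilon)=O(\varepsilon^{-2})$.*

*(ii) Otherwise there is $c>0$, depending on the schedule and $\eta$, such that for every $N$ some realizable normalized problem satisfies*
$$\Pr\Big(\inf_{t\ge0}F(x^t)\ge\frac c{\log^6 2N}\Big)\ge\frac12 .$$
*In particular, $\log\mathfrak N(\varepsilon)=\Omega(\varepsilon^{-1/6})$ as $\varepsilon\to0$.*

*Remark 4.11 (Examples).* For blocks, conditional isotropy means independent uniform sampling. Every other stationary irreducible Markov chain with uniform marginals falls under (ii), even with two blocks and arbitrarily weak dependence. For overlapping subspaces the condition is weaker than independence. For example, one may alternate between two orthonormal bases and draw a uniform vector from the current basis.

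Part (ii) also covers cyclic and reshuffled orders on $m\ge2$ blocks, and held finite laws with $K\ge2$ and $\alpha<1$. After a uniform random shift within one period, these schedules are stationary and ergodic. They violate conditional isotropy because $\mathbb E\operatorname{tr}(\Pi_t\Pi_{t+1})\ne\alpha^2d$. The proof in Appendix C.2 permits any positive failure probability, so we can condition on a zero shift.

### 4.5 Practical interpretation

Coverage alone does not determine the statistical behavior of a subspace method. Fresh and held schedules have the same projector distribution at every step, yet their sample complexities differ exponentially. Validation cannot repair the worst case, because (2) includes the best iterate.

A polynomial guarantee for held subspaces must therefore change the method or assume more about the loss. One option is to add a strongly convex penalty and optimize accurately. The penalized minimizer is stable [4, 18] and does not depend on the schedule.

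## 5 Conclusion

For smooth convex learning at a fixed step size, low coverage has no cost in the sample bound when projectors are conditionally isotropic. It has cost $e^{\Theta(1/\alpha)}$ when they are reused. Among finite stationary ergodic isotropic schedules, conditional isotropy exactly characterizes polynomial sample complexity.

**Limitations and future work.** The dependence on $\alpha$ in Corollary 4.8 is sharp, but the powers of $\varepsilon$ do not match. The results are worst-case statements for plain gradient steps, and their constants are far from practical values. The hard problems depend on $N$ and have at least $N$ columns, so they do not cover single-coordinate updates. We do not treat step sizes that vanish with $\varepsilon$.

## References

[1] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

[2] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

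[3] A. Beck, L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM J. Optim.*, 2013.

[4] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[5] T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

[6] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[7] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[8] Y. He, P. Li, Y. Hu, C. Chen, K. Yuan. Subspace optimization for large language models with convergence guarantees. *ICML*, 2025.

[9] D. Kozak, S. Becker, A. Doostan, L. Tenorio. Stochastic subspace descent. arXiv:1904.01145, 2019.

[10] Y. Lei, Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

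[11] Y. Liang, Y. Sun, Y. Cheng, H. Fu, X. Cao, L. Shen. Sparse updates degrade generalization more mildly than optimization: Stability analysis for randomized subspace descent. *NeurIPS*, 2026.

[12] Y. Liu et al. MISA: Memory-efficient LLMs optimization with module-wise importance sampling. *NeurIPS*, 2025.

[13] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.

[14] Q. Luo, H. Yu, X. Li. BAdam: A memory efficient full parameter optimization method for large language models. *NeurIPS*, 2024.

[15] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.

[16] R. Pan et al. LISA: Layerwise importance sampling for memory-efficient large language model fine-tuning. *NeurIPS*, 2024.

[17] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

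[18] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[19] T. Sun, Y. Sun, Y. Xu, W. Yin. Markov chain block coordinate descent. arXiv:1811.08990, 2018.

[20] P. Wang, L. Wu, Y. Lei. Stability and generalization for randomized coordinate descent. *IJCAI*, 2021.

[21] L. Wu, R. Hu, Y. Lei. Stability-based generalization analysis of randomized coordinate descent for pairwise learning. *AAAI*, 2025.

[22] P. Zhang, J. Teng, J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758, 2023.

[23] J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

## A Optimization and generalization upper bounds

For every schedule,
$$F_{\mathcal S}(x^{t+1})\le F_{\mathcal S}(x^t)-\tfrac\eta2\|\Pi_t\nabla F_{\mathcal S}(x^t)\|^2,\tag{3}$$
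so $F_t\le F_0\le F^\star+\frac12\le\frac32$. The difference $\delta=x^t-x^{(i),t}$ evolves as
$$\delta^+=\delta-\eta\Pi_t(h+b/N).\tag{4}$$
Here $h$ is the gradient difference of the shared part of the two empirical risks, and $b=\nabla f(x^t;\xi_i)-\nabla f(x^{(i),t};\xi_i')$. Cocoercivity gives $\langle\delta,h\rangle\ge\|h\|^2$. By $\|\nabla f\|^2\le2f$ and exchangeability, the average of $\mathbb E\|b\|^2$ over $i$ is at most $8F_t$.

### A.1 Proof of Theorem 4.3

Put $\bar F=T^{-1}\sum_{t<T}F_t\ge F_T$. Conditional isotropy, convexity and (3) give
$$\mathbb E\|x^{t+1}-x^\star\|^2\le\mathbb E\|x^t-x^\star\|^2-2\eta\alpha(F_t-F^\star)+2\eta(F_t-F_{t+1}).$$
Summing yields $\bar F\le F^\star+2/\tau$. Next, (4) and cocoercivity give
$$\mathbb E[\|\delta^+\|^2\mid\text{data, past}]\le\|\delta\|^2+2\eta\alpha\|\delta\|\|b\|/N+2\eta^2\alpha\|b\|^2/N^2 .$$
For $\Delta=\max_{t\le T}\Delta_t$, summation and Cauchy–Schwarz imply
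$$\Delta^2\le2\Delta\tau\sqrt{8\bar F}/N+16\tau\bar F/N^2.$$
Hence $\Delta^2\le64\tau^2\bar F/N^2$, and Lemma 3.2 finishes the proof. □

### A.2 Proof of Theorem 4.7

At the start $x=x^{Kh}$ of hold $h$, put
$$e_h=F_{Kh}-F^\star,\qquad R_h^2=\mathbb E\|x-x^\star\|^2,\qquad G_h^2=\mathbb E\|\nabla F_{\mathcal S}(x)\|^2.$$
Convexity gives $e_h\le R_hG_h$. By (3), $a_h:=e_h-e_{h+1}\ge\eta\alpha G_h^2/2$.

A hold is gradient descent on an affine subspace, so its step lengths are nonincreasing. Its total displacement lies in the range of $P_h$ and has norm at most $K\eta\|P_h\nabla F_{\mathcal S}(x)\|$. As long as $e_{h+1}>0$, it follows that
$$R_{h+1}^2\le R_h^2+2K\eta\alpha R_hG_h+K^2\eta^2\alpha G_h^2\le R_h^2\Big(1+\frac{4Ka_h}{e_h}\Big)+2K^2a_h .$$
Since $1+4Ka_h/e_h\le(e_h/e_{h+1})^{4K}$ and $e_0\le\frac12$, telescoping gives $R_h^2e_h^{4K}\le1+K^2$ while $e_h>0$. Therefore
$$a_h\ge\frac{\eta\alpha\,e_h^{4K+2}}{2(1+K^2)},$$
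and $e_h\le\varepsilon/2$ after $C\varepsilon^{-4K-2}/\alpha$ holds.

Finally, (4) gives $\Delta_{t+1}\le2\Delta_t+4/N$. Thus $\Delta_T\le2^{T+2}/N\le\varepsilon/8$, and Lemma 3.2 bounds the generalization gap by $\varepsilon/2$. □

## B Technical lemmas and definitions

In Appendices B and C, $\eta$ denotes one sixth of the step size in (1). The proof of Proposition B.3 restores the normalization. All functions have Lipschitz gradients, and Hessian bounds are understood almost everywhere.

### B.1 Registers and gates

A *register* is a $d\times d$ matrix, with inner product $\langle U,V\rangle=\operatorname{tr}(U^\top V)/d$ and norm $|\cdot|$. Lists of registers carry the direct-sum norm. Thus $|I|=1$ and $|\Pi_t|^2=\langle\Pi_t,I\rangle=\alpha$.

One register $Z$ is the *clock*. Potentials depend on it only through $z=\langle Z,I\rangle$. The other registers form a list $X$. RSD on a potential $\Phi(z,X)$ reads
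$$z^{t+1}=z^t-\eta\alpha\,\partial_z\Phi,\qquad X^{t+1}=X^t-\eta\Pi_t\nabla_X\Phi,$$
and starts from $Z=I$, $X=0$. For $\lambda\in(0,1/16]$ put $s=\eta\alpha\lambda$ and $\bar z_t=(1-s)^t$. If $\partial_z\Phi=\lambda z$ along the run, then $z^t=\bar z_t$ for every realization of the schedule.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. The next two terms refer to an absolute constant $C$.

- A *gate of width $w$* is a $[0,1]$-valued function $\beta$ with $|\nabla\beta|\le C/w$ and $\|\nabla^2\beta\|\le C/w^2$.
- A function $\Psi$ has *size $g$* if $|\Psi|\le Cg^2$, $|\nabla\Psi|\le Cg$ and $\|\nabla^2\Psi\|\le C$.

If $\beta$ and $\Psi$ depend on disjoint variables, the product rule bounds the Hessian forms in a direction $(p,p')$ by
$$\big|\nabla^2(\beta\Psi)[(p,p')]-\beta\,\nabla^2\Psi[p']\big|\le C'\Big(\frac{g^2}{w^2}|p|^2+\frac gw|p||p'|\Big).\tag{5}$$

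The *time gates* $\beta_t(z)=\chi(64(z-\bar z_t)^2/s^2)$ have width $s/8$. Their supports have disjoint interiors as long as $\bar z_t\ge1/2$. We also use
$$\Omega_g(U)=-g\langle U,I\rangle\,\chi(\langle U,I\rangle^2/g^2),$$
which has size $g$ and gradient $-gI$ on $\{|U|\le g\}$.

### B.2 A background that halts the algorithm

Strong convexity leaves room for perturbing a potential, but it would eventually erase the perturbation's effect. We therefore use a background that becomes flat.

Declare each register in $X$ *slow* or *fast*. Let $\Lambda$ act as $\lambda/(1-\lambda)$ on $z$ and the slow registers, and as $1$ on the fast registers. For $\zeta\in[\frac12,\bar z_2]$ define
$$q(p)=\tfrac12\langle p,\Lambda p\rangle-\tfrac12\lambda(1-\lambda)\zeta^2,\qquad B(z,X)=\min_p\Big\{q(p)_++\tfrac12|(z,X)-p|^2\Big\}.$$

**Lemma B.1 (Background).** *$B$ is convex and $1$-smooth, and $0\le B\le\frac12|(z,X)|^2$. Moreover:*

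*(i) $B\ge\frac\lambda2(z^2+|X_{\rm slow}|^2)+\frac14|X_{\rm fast}|^2-\frac12\lambda(1-\lambda)\zeta^2$, with equality when $z\ge\zeta$.*

*(ii) $B\ge\lambda^2/32$ when $\zeta-\lambda/4\le z\le\zeta$.*

*(iii) Suppose RSD on $B$ has $\zeta-\lambda/4\le z^T\le\zeta$ and $|X^T|\le\lambda$. From then on, $z$ is nonincreasing, and step $t$ multiplies each fast register by $I-\eta\frac{\theta_t}{1+\theta_t}\Pi_t$. Here $\theta_t\in[0,1]$ is determined by the current iterate, is nonincreasing in $t$, and satisfies $\eta\alpha\sum_{t\ge T}\theta_t\le16$.*

*Proof.* $B$ is the Moreau envelope of a nonnegative convex function vanishing at $0$, which gives the first claims. The minimizer is $p=(I+\theta\Lambda)^{-1}(z,X)$, where $\theta$ is the largest number in $[0,1]$ for which $q(p)\ge0$, or $0$ if there is none. The gradient is $\nabla B=(z,X)-p$.

The right side of (i) is the envelope of $q$, and $\theta=1$ when $z\ge\zeta$. For (ii), convexity and evenness in $X$ give $B(z,X)\ge B(z,0)=\frac12(z-(1-\lambda)\zeta)^2\ge\lambda^2/32$.

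For (iii), the gradient formula shows that $z$ and all register norms are nonincreasing. Hence so is $\theta_t$. If $\theta_t>0$, then $q(p)\ge0$, so the clock component of $p$ satisfies $p_z^2\ge(1-\lambda)^2\zeta^2-\lambda$. Consequently $z^{t+1}\ge p_z\ge\zeta-4\lambda\ge\frac14$. Step $t$ lowers $z$ by at least $\eta\alpha\theta_t\lambda/4$, while the total decrease is at most $4\lambda$. □

### B.3 From amplification to overfitting

**Definition B.2 (Amplifier).** Let $\Phi=B+G$. Designate a list $\mathbf Y$ of fast registers as the *signal*, and one of them as the *seed register*. The *seeded run* is RSD on $\Phi$ with $\kappa\Pi_1/\sqrt\alpha$ added to the seed register at time $2$. We call $\Phi$ an *$(r,\kappa)$-amplifier* if:

(a) $G=0$ for $z\le\zeta$, $|G|\le1$, $\partial_zG=0$ at the initial point, and $\frac\lambda4I\preceq\nabla^2\Phi\preceq4I$ for $z>\zeta$;

(b) $\nabla_{\mathbf Y}\Phi=0$ whenever $\mathbf Y=0$;

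(c) with probability at least $1/2$, the seeded run has a time $T\ge2$ such that $\zeta-\lambda/4\le z^T\le\zeta$ and $|\mathbf Y^t|\ge r$ for all $t\ge T$.

**Proposition B.3 (Reduction).** *There is $c=c(\eta)>0$ with the following property. Suppose an $(r,\kappa)$-amplifier with $R$ registers exists, where $r\le\lambda$ and*
$$\kappa\le c\,\alpha^3\lambda^3rN^{-3/2}.\tag{6}$$
*Then there is a realizable normalized problem with $D=O(dNR/r^2)$ such that, for every dataset and on the event in (c),*
$$F(x^t)\ge cr^2\ \ (t\ge0),\qquad F(x^t)-F_{\mathcal S}(x^t)\ge cr^2\ \ (t\ge T).$$

*Proof.* By (a), $\Phi$ is convex and $4$-smooth, with minimum $\Phi(0)=0$. In the seeded run it starts at most at $3/2$ and does not increase in any gradient step. By (b), adding the seed raises it by at most $2\kappa^2\le1/2$. Hence $B\le3$, and Lemma B.1(i) gives $|\mathbf Y^t|\le4$ at all times.

*Code.* Let $\xi$ be uniform on $[2N]$. By Hoeffding's inequality and a union bound, for some $n=O(N/r^2)$ there are vectors $\sigma_A\in\{\pm1\}^n$, indexed by $A\subseteq[2N]$, with
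$$|\langle\sigma_A,\sigma_{A'}\rangle|\le nr/32\quad(A\ne A'),\qquad|\langle\sigma_A,\mathbf 1\rangle|\le nr/32 .$$

*Variables.* Take $n$ copies $x_1,\dots,x_n$ of the amplifier's registers. Add a system $x_0$ with its own clock and fast registers $W_1,\dots,W_{2N}$. Use the norm $\|x\|^2=|x_0|^2+\frac1n\sum_{j\ge1}|x_j|^2$. The linear maps $L_Ax=\frac1n\sum_j\sigma_A(j)\mathbf Y_j$ are $1$-Lipschitz. Define closed convex sets
$$\mathcal C_\xi=\{x:\ |L_Ax|\le r/8\text{ for all }A\not\ni\xi\}.$$

*Encoding the sample.* Let $\mathsf P$ be the orthogonal projection that keeps only the components along $I$ of the clocks, the $W_\xi$ and the seed registers. For $p,v$ in its range, the bump
$$x\mapsto\chi(\|\mathsf Px-p\|^2/\varrho^2)\,\langle v,\mathsf Px-p\rangle$$
has value $0$ and gradient $v$ where $\mathsf Px=p$. It vanishes when $\|\mathsf Px-p\|\ge2\varrho$, and its Hessian has norm at most $C\|v\|/\varrho$.

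Let $b_\xi$ be the bump centered at $\mathsf Px^0$, with $\varrho_0=s/(16\sqrt n)$ and with $v=-\gamma_0I$ in $W_\xi$. Here $\gamma_0=c'\lambda\varrho_0$ for a small absolute $c'$. If $\pi$ is the empirical distribution of $\mathcal S$, the first step moves every clock to $\bar z_1$ and gives $\langle W_\xi,I\rangle=\eta\alpha\gamma_0\pi_\xi$. Thus $\mathsf Px^1=p_\pi$ depends only on $\pi$. Distinct points $p_\pi$ are at least $4\varrho_1:=\eta\alpha\gamma_0/N$ apart.

For each possible $\pi$, with support $A$, let $b_\pi$ be the bump centered at $p_\pi$ with parameter $\varrho_1$. Its vector $v$ equals $-\kappa I/(\eta\sqrt\alpha)$ in the seed register of each copy $j$ with $\sigma_A(j)=1$, and is zero elsewhere. Condition (6) ensures $\|v\|\le c'\lambda\varrho_1$.

*Loss.* Define
$$f(x;\xi)=B(x_0)+\frac1n\sum_{j=1}^n\Phi(x_j)+b_\xi(x)+\sum_\pi b_\pi(x)+\frac12\operatorname{dist}^2(x,\mathcal C_\xi).$$
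The supports of these bumps have disjoint interiors. On them, every clock is within $s/8$ of $\bar z_0$ or $\bar z_1$, so it exceeds $\zeta$. There the first two terms have curvature at least $\lambda/4$ in all variables on which the bumps depend. For small $c'$, the loss is therefore convex and $6$-smooth. Its value and gradient vanish at $0$, so it is nonnegative and the problem is realizable.

*Trajectory.* Let $A$ be the set of observed examples, and first ignore the distance term. Copies with $\sigma_A(j)=1$ follow the seeded run. The others keep $\mathbf Y_j=0$ by (b). From time $2$ onward, the clock of $x_0$ is at most $\bar z_2$, so no bump is met again. Hence
$$L_{A'}x^t=\frac{\langle\sigma_{A'},\mathbf 1+\sigma_A\rangle}{2n}\,\mathbf Y^t .$$
For $A'\ne A$ this has norm at most $r/8$. Thus $x^t\in\mathcal C_\xi$ for every $\xi\in A$. The distance terms of the training examples have zero value and gradient along this trajectory, so it is the true trajectory.

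For $t\ge T$ we have $|L_Ax^t|\ge r/4$, so $\operatorname{dist}(x^t,\mathcal C_\xi)\ge r/8$ for every $\xi\notin A$. At least half of the examples are unobserved, which gives $F(x^t)-F_{\mathcal S}(x^t)\ge r^2/256$.

At least a quarter of the copies are seeded. For $t\le T$, descent and Lemma B.1(ii) therefore give
$$F(x^t)\ge F_{\mathcal S}(x^t)\ge F_{\mathcal S}(x^T)\ge\lambda^2/128 .$$

*Normalization.* Multiplying registers by scalars turns our norm into the Frobenius norm and commutes with every $\Pi_t$. The initial distance to $0$ is $\sqrt2$. The loss $f(\sqrt2\,x;\xi)/12$ is normalized, and RSD with step size $6\eta$ follows the rescaled trajectory. □

## C Detailed proofs of the lower bounds

### C.1 Proof of Theorem 4.5

We construct an amplifier with $r\asymp\lambda^{3/2}$, where
$$\lambda=\min\Big\{\frac1{16},\frac{c_*}{\alpha\log2N}\Big\}.$$
Stage I raises the seed to order $(\alpha\lambda)^{3/2}$, and Stage II removes the factor $\alpha^{3/2}$. All registers in $X$ are fast, and the signal consists of all registers named $Y$.

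The constant $c_0$ is small and absolute. Other constants depend only on $\eta$ and $K$. We choose $c_*$ and $\alpha_0$ last, and take $\kappa$ equal to the right side of (6).

For a list $V$, its *overlap* in hold $h$ is $\ell_h(V)=|P_hV|^2/|V|^2$, evaluated at the start of the hold, with $0/0=0$. Its conditional mean given the past is at most $\alpha$.

**Step 1: the Stage I potential.** Put
$$M=\lfloor1/(4K\alpha\lambda)\rfloor,\qquad g=s\sqrt\lambda/8,\qquad u=\eta c_0g\sqrt\alpha\asymp(\alpha\lambda)^{3/2}.$$
Use a seed register $Y_0$ and registers $U_h,Y_h$ for $1\le h\le M$. Define
$$\widehat V=\frac{uV}{\sqrt{u^2+|V|^2}},\qquad\Gamma(Y,V)=\frac{|V|^2\,Y}{\sqrt{|Y|^2+|V|^2}},\qquad\Psi_h=-\frac1u\big\langle\widehat U_h,\Gamma(Y_h,\widehat{Y_{<h}})\big\rangle,$$
where $\Gamma(0,0)=0$ and $Y_{<h}=(Y_0,\dots,Y_{h-1})$.

The map $V\mapsto\widehat V$ and its first two derivatives are bounded by $u$, $1$ and $C/u$. The corresponding bounds for $\Gamma$ are $|V|^2$, $C|V|$ and $C$. So $\Psi_h$ has size $u\le g$. Stage I contributes to $G$ the terms
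$$c_0\beta_{Kh}(z)\,\Omega_g(U_h)+c_0\beta_{Kh+1}(z)\,\Psi_h,\qquad1\le h\le M .$$

**Step 2: growth in Stage I.** The iterates meet each time gate at its center, so $z^t=\bar z_t$ throughout this stage. The first step of hold $h$ writes $U_h=uP_h/\sqrt\alpha$.

At the second step $Y_h=0$, so the gradient of $\Psi_h$ has only a $Y_h$ component. This component equals $-|\widehat{Y_{<h}}|\,P_h/\sqrt{2\alpha}$. Since $K\ge2$, the projector is still $P_h$ and leaves it unchanged. The step therefore produces $|Y_h|=\eta c_0|\widehat{Y_{<h}}|/\sqrt2$. Apart from these two writes, each step multiplies the registers by $I-\frac\eta2P_h$.

Let $Q_h=|Y_{<h}|^2$ at the start of hold $h$, and write $\ell_h=\ell_h(Y_{<h})$. At the end of the hold, the new register has squared norm at least $c\min\{Q_h,u^2\}$. The older registers retain squared norm at least
$$Q_h(1-\ell_h+4^{-K}\ell_h)\ge\frac{Q_h}{1+4^K\ell_h}.$$
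Consequently
$$\frac{u^2}{Q_{h+1}}\le(1+4^K\ell_h)\Big(\frac1{1+c}\cdot\frac{u^2}{Q_h}+1\Big).$$
We have $Q_1\ge4^{-K}\kappa^2$. For small $\alpha_0$, taking expectations and iterating gives
$$\mathbb E[u^2/Q_{M+1}]\le e^{-c'M}4^Ku^2/\kappa^2+C .$$

Because $r\asymp\lambda^{3/2}$, we have $\log(4^Ku^2/\kappa^2)\le C\log(2N/(\alpha\lambda))$. Also $M\asymp1/(\alpha\lambda)\ge\max\{16/\alpha,\ \log(2N)/c_*\}$. For small $c_*$ and $\alpha_0$, the first term above is at most $1$.

By Markov's inequality there is $r_0\asymp u$, with $r_0\le u$, such that
$$\Pr(Q_{M+1}\ge8r_0^2)\ge5/6 .\tag{7}$$
The ratio $r_0/u$ does not depend on $c_*$ or $\kappa$.

**Step 3: the Stage II potential.** Put
$$c_1=2^{-K}\eta^2c_0^2,\qquad J=\lceil257\cdot800K^2/c_1^2\rceil,\qquad\delta=10^{-4}J^{-2}.$$
Assume $\alpha_0\le\delta$, and let $j_*$ be the largest integer with $4^{j_*}\alpha\le\delta$. For $0\le j\le j_*$ set
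$$w_j=24K4^js,\qquad r_j=8^jr_0,\qquad g_j=\frac{r_j}{20K2^j\sqrt\alpha}.$$
Then $r_j\le g_j\le4^jg\le w_j\sqrt\lambda$.

Starting at $\bar z_{K(M+1)}$ and moving downward, lay out $J$ adjacent intervals of length $w_0$, then $J$ of length $w_1$, and so on up to $w_{j_*}$. The intervals of length $w_j$ form *generation $j$*. Let $\zeta$ be the lowest endpoint. Their total length is at most $32KJ\delta\lambda$, so $\zeta\ge1/2$.

Each interval receives a new pair of registers $(U,Y)$. It also receives a gate $\beta$ of width $w_j$, supported on the interval and equal to $1$ on its middle half. Let $X_j$ list all registers of generation $j$, and let $V_j$ list its $Y$ registers. Put $X_{-1}=V_{-1}=(Y_0,\dots,Y_M)$. The interval contributes to $G$ the term
$$c_0\beta(z)\Big[\Omega_{g_j}(U)-\Big(1-\chi\Big(\frac{|V_{j-1}|^2}{r_j^2}\Big)\Big)\,\chi\Big(\frac{|U|^2+|Y|^2}{r_j^2}\Big)\langle U,Y\rangle\Big].\tag{8}$$
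The bracket has size $g_j$.

At most one term of $G$ is active at any $z$. In each term, the ratio of size to width is at most $\sqrt\lambda$. By (5),
$$|\nabla^2G[(p,p')]|\le Cc_0(\lambda p^2+|p'|^2),\qquad|\partial_zG|\le Cc_0\lambda,\qquad|G|\le Cc_0 .$$
For small $c_0$ this proves (a). Property (b) holds because $D\Gamma(0,0)=0$ and the coupling in (8) vanishes near $V_{j-1}=0$.

The bound on $\partial_zG$ also shows that each step with $z\ge\zeta$ lowers $z$ by an amount in $[s/4,2s]$. Thus at most $100\cdot4^j$ holds meet a given interval of generation $j$, and at least $4^j$ lie entirely in its middle half.

Let $T$ be the first hold boundary with $z^T\le\zeta$. Then $z^T\ge\zeta-2Ks\ge\zeta-\lambda/4$ and $T\le C(\alpha^{-1}+\log2N)$.

**Step 4: growth in Stage II.** Charge $\ell_h(X_j)+\ell_h(X_{j-1})$ to each hold that starts in generation $j$. Stage II has at most $134J4^{j_*}$ holds, so the expected total charge is at most $268J\delta$. With probability at least $5/6$, the total charge is at most $1/(2J)$. Assume this event and the event in (7).

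We prove the following statements by induction on time, up to time $T$:

- **(I)** Every pair of generation $j$ has $|(U,Y)|\le r_j$.
- **(II)** While $z$ is in generation $j$, we have $|V_{j-1}|\ge2r_j$.

Suppose they hold at all earlier times. Then the cutoffs in (8) have had zero derivative at every step so far. Each pair of generation $j$ has therefore obeyed
$$U\leftarrow U-\eta\Pi_t\big(\tfrac12U-c_0\beta Y-c_0\beta g_jI\big),\qquad Y\leftarrow Y-\eta\Pi_t\big(\tfrac12Y-c_0\beta U\big).\tag{9}$$
In steps with $z<\zeta$, we have $\beta=0$ and the coefficient $\frac12$ is replaced by a number in $[0,\frac12]$.

On the range of $\Pi_t$, the linear part of (9) is a $2\times2$ matrix with nonnegative entries and norm at most $1$. Over a hold, or an initial part of one, we obtain
$$P_h(U,Y)^{\rm after}=(a_hP_h,\ y_hP_h)+R_h\,P_h(U,Y)^{\rm before},\qquad\|R_h\|\le1,\tag{10}$$
with scalars $a_h,y_h\ge0$. They satisfy $a_h^2+y_h^2\le K^2g_j^2$, and they vanish if the hold misses the pair's interval.

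If $\beta=1$ throughout the hold, the first step creates the coefficient $\eta c_0g_j$ in $U$, and the second creates $\eta^2c_0^2g_j$ in $Y$. Later steps at most halve the latter. Hence $y_h\ge c_1g_j$ for such a hold.

Consider a time no later than the end of generation $j+1$, or no later than $T$ if $j=j_*$. Let $\mathcal L_j$ be the sum of $|P_hX_j^{\rm before}|^2$ over the holds begun so far. The list $X_j$ is zero until generation $j$ begins. Statement (I) and the bound on the charge give
$$\mathcal L_j\le Jr_j^2/(2J)=r_j^2/2.$$

A hold changes only the component in the range of $P_h$. The current squared norm of any list $V$ of generation-$j$ registers therefore equals
$$\sum_h\big(|P_hV^{\rm after}|^2-|P_hV^{\rm before}|^2\big).$$
Combine this identity with (10) and $|v+v'|^2\le2|v|^2+2|v'|^2$. For one pair, this gives
$$|(U,Y)|^2\le2\cdot100\cdot4^jK^2g_j^2\alpha+\mathcal L_j\le r_j^2 .$$
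At later times the pair only contracts, so (I) holds.

Once generation $j$ is complete, the same identity and $|v+v'|^2\ge\frac12|v|^2-|v'|^2$ give
$$|V_j|^2\ge\tfrac12J4^jc_1^2g_j^2\alpha-2\mathcal L_j\ge\Big(\frac{Jc_1^2}{800K^2}-1\Big)r_j^2\ge(16r_j)^2 .\tag{11}$$
This is (II) for generation $j+1$. During generation $0$, the list $V_{-1}$ only contracts, and $|V_{-1}|^2\ge8r_0^2\prod_h(1-\ell_h(V_{-1}))\ge4r_0^2$. The induction is complete.

By (11) and the maximality of $j_*$, the list $V=V_{j_*}$ satisfies
$$|V^T|\ge16r_{j_*}\asymp(\delta/\alpha)^{3/2}u\asymp\lambda^{3/2}.$$

**Step 5: persistence.** At time $T$,
$$|X^T|^2\le\kappa^2+2Mu^2+J\sum_jr_j^2\le\lambda^2,$$
so Lemma B.1(iii) applies.

In a later hold $h$, the component $P_hV$ is multiplied by a factor of at least $e^{-K\eta\theta_{Kh}}$. By concavity of the logarithm, $\log|V|^2$ falls by at most $2K\eta\theta_{Kh}\ell_h(V)$. The number $\theta_{Kh}$ is determined before $P_h$ is drawn. Conditional on the history at time $T$, the expected total fall is therefore at most $2K\eta\alpha\,\mathbb E\sum_{t\ge T}\theta_t\le32K$.

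With conditional probability at least $5/6$, it follows that
$$|V^t|\ge r:=16e^{-96K}r_{j_*}\qquad\text{for all }t\ge T.$$
The three failure probabilities sum to at most $1/2$, which proves (c).

The amplifier has $O(\alpha^{-1}+\log2N)$ registers, and $r^2\asymp\lambda^3$. Proposition B.3 gives the theorem. □

### C.2 Proof of Theorem 4.10

Part (i) follows from Theorem 4.3. For (ii), constants may depend on the schedule and $\eta$. We first find curvatures that amplify a vector, and then realize them in one convex potential.

**Step 1: a predictable choice of curvature.** Conditional isotropy fails, so there are $k\ge1$ and a word $\omega$ of $k$ projectors such that
$$D_1=\mathbb E\big[\Pi_k\mathbf 1\{(\Pi_0,\dots,\Pi_{k-1})=\omega\}\big]\ne\alpha\Pr(\omega)I .$$
Both sides have the same trace. Hence $D_1$ is not a multiple of $I$. Put $D_2=\alpha I-D_1$, and work in an orthonormal basis in which both are diagonal.

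The vectors $v_i=D_i\mathbf 1$ are linearly independent. We can therefore choose $h_1,h_2$ with $h_1+h_2=-\mathbf 1$ and $h_i^\top v_i>0$. The matrices
$$J_i=\frac{h_ih_i^\top}{h_i^\top v_i}+I-\frac{v_iv_i^\top}{\|v_i\|^2}$$
are positive definite and map $v_i$ to $h_i$. Consequently
$$\mathbf 1^\top(D_1J_1+D_2J_2)=-\mathbf 1^\top.\tag{12}$$

Let $\iota_t=1$ if the $k$ projectors before step $t$ spell $\omega$, and $\iota_t=2$ otherwise. Consider the recursion $a^{t+1}=(I-\eta\Pi_tH_t)a^t$ in $\mathbb R^d$. Divide the times from $k+2$ onward into windows of length $b$.

In a window starting from $a$, let $E$ be a diagonal sign matrix with $Ea\ge0$, and choose $H_t=\gamma EJ_{\iota_t}E$. This choice depends only on the past. Define
$$\widehat D_i=\frac1b\sum_{t\text{ in the window}}\Pi_t\mathbf 1\{\iota_t=i\},\qquad e=\|\widehat D_1-D_1\|+\|\widehat D_2-D_2\|\le4 .$$
For $b\gamma\le1$, the vector at the end of the window is
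$$a'=a-\eta\gamma b\sum_i\widehat D_iEJ_iEa+O(b^2\gamma^2\|a\|_1).$$
We have $\|a'\|_1\ge\mathbf 1^\top Ea'$ and $ED_iE=D_i$. When $b\gamma$ is small, (12) therefore implies
$$\log\frac{\|a'\|_1}{\|a\|_1}\ge\eta\gamma b\,(1-Ce-Cb\gamma).$$

By the mean ergodic theorem, $\mathbb Ee\to0$ as $b\to\infty$. Given $\delta_0>0$, fix $b$ with $C\,\mathbb Ee\le\delta_0/4$. Then fix a small $\gamma$ with $Cb\gamma\le1/4$ and $\gamma J_i\preceq\frac12I$.

For any prescribed number $n$ of windows, stationarity and Markov's inequality show that the average of $Ce$ is at most $1/4$ with probability at least $1-\delta_0$. On this event, $\|a\|_1$ grows by a factor of at least $e^{\eta\gamma bn/2}$. We take $\delta_0=1/2$.

**Step 2: recording the history.** Let $\rho\in(0,1]$ bound from below the distance $|\Pi-\Pi'|$ between distinct values of the schedule. For a large constant $C_1$, put
$$T=\lceil C_1\log2N\rceil,\qquad\lambda=\rho/(16T),\qquad\zeta=\bar z_T .$$
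Use slow registers $U_0,\dots,U_{T-1}$ and one fast register $Y$, which is both signal and seed register. Add to $B$ the terms $c_0\lambda\beta_t(z)\Omega_s(U_t)$ for $t<T$. By (5), their Hessian has norm at most $\lambda/4$ for small $c_0$.

Step $t$ writes $U_t=u\Pi_t$, where $u=\eta c_0\lambda s$. Up to time $T$, later steps multiply this register by a matrix within $\eta\lambda T$ of $I$ in operator norm. The state $(z,U)$ is therefore a function $p_\nu$ of the history $\nu$ of projectors.

Distinct histories of length at most $T$ have states at least $u\rho/2$ apart. For equal lengths, this follows from a register at which the histories differ. For unequal lengths, it follows from the clock. With $w=u\rho/8$, the gates
$$\beta_\nu(z,U)=\chi(|(z,U)-p_\nu|^2/w^2)$$
thus have supports with disjoint interiors.

**Step 3: realizing the curvatures.** Let $\phi(y)$ equal $0$ for $y\le-1$, $(y+1)^2/4$ on $[-1,1]$, and $y$ for $y\ge1$. Put $r_1=c_0\lambda w\asymp\lambda^3$. For $\lambda I\preceq H\preceq\frac12I$ define
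$$\Psi_H(Y)=r_1^2\,\phi\Big(2-\frac{\langle Y,(\frac12I-H)Y\rangle}{2r_1^2}\Big).$$
On its support, $|(\frac12I-H)Y|^2\le3r_1^2$. Since $0\le\phi'\le1$ and $0\le\phi''\le\frac12$, the function has size $r_1$, and the Hessian of $\frac14|Y|^2+\Psi_H$ lies between $\lambda I$ and $2I$. The gradient of this sum is $HY$ when $|Y|\le2r_1$.

Assign a matrix $H_\nu$ to each history of length less than $T$ as follows. Start from $Y^2=\kappa\Pi_1/\sqrt\alpha$ and let $Y^{t+1}=(I-\eta\Pi_tH_t)Y^t$.

- Before time $k+2$, use $\lambda I$.
- Then use the rule of Step 1 for $a^t=Y^tv$, where $v$ is a unit vector in the range of $\Pi_1$.
- From the first time that $|Y^t|\ge r_1$, use $\lambda I$ permanently.

For large $C_1$, all these matrices lie between $\lambda I$ and $\frac12I$. Add the terms $\beta_\nu\Psi_{H_\nu}$ to the potential. By (5), derivatives of the gates change the Hessian by at most $\lambda/4$. Properties (a) and (b) follow.

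Each iterate before time $T$ lies at the center of its own history gate. The new terms therefore leave $(z,U)$ unchanged. Since $\kappa\le r_1$ and one step at most doubles $|Y|$, we always have $|Y|\le2r_1$. The seeded run thus follows the prescribed recursion.

**Step 4: conclusion.** Set $r=\frac12e^{-16/\alpha}r_1$, and take $\kappa$ equal to the right side of (6). Then $r_1/\kappa\le CT^3N^{3/2}$.

For large $C_1$, Step 1 shows that $|Y|$ reaches $r_1$ by time $T$ with probability at least $1/2$. From that time until $T$, it retains a fraction of at least $(1-\eta\lambda)^T\ge\frac12$ of its norm.

At time $T$ we have $z=\zeta$ and $|X|^2\le Tu^2+4r_1^2\le\lambda^2$. By Lemma B.1(iii), $Y$ subsequently retains a fraction of at least $e^{-\eta\sum_t\theta_t}\ge e^{-16/\alpha}$ of its norm. This proves (c).

Proposition B.3 now gives excess risk at least $cr^2\ge c'/\log^62N$ at every iterate, with probability at least $1/2$. □
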